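# A Short Proof of Nominal Stability for the Real-Time Iteration Scheme with Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The real-time iteration scheme for nonlinear model predictive control carries out a single Newton type step at each sampling instant. For problems with a zero terminal constraint and no inequalities, Diehl, Findeisen, Allgöwer, Bock and Schlöder gave an explicit region of attraction and a convergence rate, under five regularity and smallness assumptions. We give a short, self-contained proof with the same region and constants. Its main observation is that the maximum of the value function and the scaled squared stepsize contracts at every sampling instant.

Like the original proof, ours needs the shifted guesses to lie in the domain on which the assumptions are posed. The original leaves this condition unstated. We show that it holds automatically if the level set of the value function is connected and the norm is Euclidean, and that the assertion can fail without it.

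## 1 Introduction

Nonlinear model predictive control (NMPC) obtains its feedback from an optimal control problem that is posed anew at every sampling instant. Its standard stability theory presumes that each problem is solved exactly [MRRS00]. The real-time iteration scheme [DBS+02] spends only one Newton type step on each problem, so that system and optimizer have to be analysed together.

Such an analysis is given in [DFA+05]. Its main result, Theorem 6.3, states that the system state and the Newton type steps tend to zero at a linear rate, for all initial values in an explicit set $\Xi_{\rm attr}$. After a transient phase, the proof there passes through a sequence of nested level sets. For each set it shows invariance, attraction of the state, and a subsequent reduction of the stepsize, with case distinctions on the size of the state.

We replace this construction by a single inequality. If $V$ is the value function and $\Delta w$ the Newton type step, then

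$$W=\max\{V,\ \|\Delta w\|^2/\rho^2\}$$

shrinks by a fixed factor in every step, including the transient ones. Here $\rho$ is a constant that already appears in the theorem. The estimates behind this inequality all follow from one elementary lemma, and no result of [DFA+05] is used. We work under Assumptions 1–5 of that paper and the domain condition (H) of Section 2.2, which its proof uses tacitly.

### 1.1 Discrete Time Nonlinear Model Predictive Control

The system is $x^{k+1}=f(x^k,u^k)$ and the stage cost is $L$. Both functions are twice continuously differentiable on $\mathbb R^{n_x}\times\mathbb R^{n_u}$. They satisfy $f(0,0)=0$, $L(0,0)=0$ and $L(x,u)\ge m\|x\|^2$ for some $m>0$. In particular, $\nabla L(0,0)=0$.

For a horizon $N\ge1$, and with the convention $s_{N+1}:=0$, problem $P(x)$ is

$$\min_{s,q}\ \sum_{i=0}^N L(s_i,q_i)\quad\text{subject to}\quad s_0=x,\quad s_{i+1}=f(s_i,q_i),\quad i=0,\dots,N.$$

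Its infimum $V(x)\in[0,\infty]$ satisfies $V(x)\ge m\|x\|^2$.

**Assumption 1** *On an open set $X\ni0$, problem $P(x)$ has a unique solution, $V$ is continuous, and $V(x)\le M\|x\|^2$. For a fixed $\alpha>0$, the level set $X_\alpha:=\{x\mid V(x)\le\alpha\}$ is compact and contained in $X$.*

Note that $m\le M$.

### 1.2 Organisation of the Paper

Section 2 describes the scheme and the remaining assumptions. The proof occupies Sections 3 to 5, which treat Newton type iterations, one sampling step, and the closed loop. Section 6 concludes. The appendix examines condition (H) and is not used in the proof.

## 2 Real-Time Iteration Scheme

### 2.1 Newton Type Iterations with Shift

With $w=(\lambda_0,s_0,q_0,\dots,\lambda_N,s_N,q_N,\lambda_{N+1})$, the Lagrangian of $P(x)$ is

$$\mathcal L_x(w)=\lambda_0^T(x-s_0)+\sum_{i=0}^N\Big(L(s_i,q_i)+\lambda_{i+1}^T\big(f(s_i,q_i)-s_{i+1}\big)\Big).$$

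Its Hessian does not depend on $x$. Every stationary point of $\mathcal L_x$ is feasible, and the value of $\mathcal L_x$ there is its cost. We write $w^*(x)$ for the primal-dual solution of $P(x)$.

Let $J(w)$ be a continuous approximation of the Hessian whose first $n_x$ rows are exact. The Newton type step is

$$\Delta w(x,w):=-J(w)^{-1}\nabla\mathcal L_x(w),\qquad w':=w+\Delta w(x,w).$$

The exact first rows give $s_0'=x$. Let $\Pi$ delete the first block $(\lambda_0,s_0,q_0)$, and let $Sw:=(\Pi w,0,0,0)$ be the shift. One real-time iteration maps $(x,w)$ to

$$x^+:=f(x,u)\ \text{ with }\ u:=q_0',\qquad w^+:=Sw'. \tag{1}$$

We denote the trajectories of (1) by $(x^k,w^k)$. As in [DFA+05], the norms satisfy $\|\Pi w\|\le\|w\|$ and $\|\Pi^Tv\|=\|v\|$.

The *shrunk problem* $\tilde P(y)$ consists of the stages $1,\dots,N$ of $P$, with initial condition $s_1=y$. Its variables are $\tilde w=\Pi w$, its Lagrangian is $\tilde{\mathcal L}_y$, and its Hessian approximation is $\tilde J(\tilde w):=\Pi J(\Pi^T\tilde w)\Pi^T$.

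### 2.2 Assumptions

Fix $C>0$, $0\le\kappa<1$ and $\omega\ge0$, and put

$$d:=\frac{C(1-\kappa)}{1+\frac\omega2C},\qquad \delta:=\kappa+\frac\omega2d .$$

Then $\delta<1$ and $d=(1-\delta)C$. Let $D_C$ and $D_{2C}$ be the unions of the closed balls of radius $C$ and $2C$ around the points $w^*(x)$, $x\in X_\alpha$. Define

$$\Xi:=\{(x,w)\mid x\in X_\alpha,\ w\in D_C,\ \|\Delta w(x,w)\|\le d\}.$$

The assumptions of [DFA+05] contain the same pair of inequalities four times, so we give it a name.

**Definition 2.1 (Admissible Triples)** *Let $\ell$ be a $C^2$ function, and let $J$ and $G$ be matrix valued functions. The triple $(\ell,J,G)$ is admissible on $D$ if, for all $z,z+h\in D$ and $t\in[0,1]$,*

$$\begin{aligned}\big\|G(z+h)\big(J(z+th)-\nabla^2\ell(z+th)\big)h\big\|&\le\kappa\|h\|,\\ \big\|G(z+h)\big(J(z+th)-J(z)\big)h\big\|&\le\omega t\|h\|^2 .\end{aligned}\tag{2}$$

We keep the original numbering of the assumptions. Each includes the existence of the inverses that occur in it.

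**Assumption 2** *For $x\in X_\alpha$, the only stationary point of $\mathcal L_x$ in $D_{2C}$ is $w^*(x)$. The triple $(\mathcal L_x,J,J^{-1})$ is admissible on $D_{2C}$.*

**Assumption 3** *There are $\sigma,\eta>0$ such that $\theta:=\delta+\sigma<1$ and, with $\mu$ from Assumption 5,*

$$\eta\le\sqrt{\frac m\alpha}\,(1-\theta)d,\qquad \eta\le\frac12\,\frac{m(1-\theta)}{\sqrt{32(M+m)\mu}} .$$

*Moreover, with $E\lambda:=(0,\dots,0,\lambda,0,0)$, all $(x,w)\in\Xi$ satisfy*

$$\|J(Sw')^{-1}E\lambda'_{N+1}\|\le\eta\|x\|+\sigma\|\Delta w(x,w)\| . \tag{3}$$

**Assumption 4** *The triple $(\mathcal L_x,J,G)$ with $G(w)=J(Sw)^{-1}S$ is admissible on $D_{2C}$.*

**Assumption 5** *Problem $\tilde P(y)$ has a primal-dual solution $\tilde w^*(y)$ for every $y\in\tilde X:=\{x^+\mid(x,w)\in\Xi\}$. Let $\tilde D_{2C}$ be the union of the closed balls of radius $2C$ around these solutions.*

- *For $y\in\tilde X$, the only stationary point of $\tilde{\mathcal L}_y$ in $\tilde D_{2C}$ is $\tilde w^*(y)$. The triple $(\tilde{\mathcal L}_y,\tilde J,\tilde J^{-1})$ is admissible on $\tilde D_{2C}$.*
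- *The triple $(\mathcal L_x,J,G)$ with $G(w)=\tilde J(\Pi w)^{-1}\Pi$ is admissible on $D_{2C}$.*
- *On $D_{2C}$ the Hessian is bounded by $B$, in the sense that $|h^T\nabla^2\mathcal L_x(w)h|\le B\|h\|^2$. We set $\mu:=2B\delta^2/(1-\delta)^2$.*

We use the bounds on $\eta$ only through their consequences

$$\rho\sqrt\alpha\le2d\quad\text{and}\quad\mu\rho^2\le\frac mM,\qquad\text{where}\quad\rho:=\frac{2\eta}{\sqrt m\,(1-\theta)} . \tag{4}$$

In [DFA+05], $\alpha$ and $C$ are to be taken as large as possible. This plays no role in the proofs, and we allow any values for which the assumptions hold.

**Remark:** Lemma 5.1 of [DFA+05] infers $(x^+,w^+)\in\Xi$ from $x^+\in X_\alpha$ and $\|\Delta w(x^+,w^+)\|\le d$. It thereby takes for granted that

$$(x,w)\in\Xi\ \text{ and }\ x^+\in X_\alpha\quad\Longrightarrow\quad w^+\in D_C. \tag{H}$$

We state (H) explicitly, because without it the assertion of the theorem can fail (Example A.2). It follows from Assumptions 1–5 if $X_\alpha$ is connected and $\|S\|\le1$ (Proposition A.1). The latter bound holds for the Euclidean norm.

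### 2.3 Connection to Existing Approaches

Lemma 3.1 below combines the classical local contraction argument [Boc87] with Taylor's formula. The shift identity in Section 4 is taken from [DFA+05], as is the idea of comparing $P$ and $\tilde P$ through the Lagrangian. We make this comparison at the iterate $w'$, so that one lemma serves both problems and the error constant is halved. Taking a maximum of scaled Lyapunov functions is a standard device of small-gain theory [JMW96].

The closest later work is that of Zanelli, Tran-Dinh and Diehl [ZTD19, ZTD21], who prove asymptotic stability of unshifted schemes for sufficiently short sampling times. They assume contraction of the optimizer and a growth or Lipschitz property of $V$. They then construct an invariant set and analyse an auxiliary linear system for $\sqrt V$ and the optimizer error. In [ZTD21] this gives a Lyapunov function in the form of a weighted sum.

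Liao-McPherson, Nicotra and Kolmanovsky [LNK20] use a small-gain argument that requires sufficiently many iterations per sampling instant. Both [ZTD21] and [LNK20] admit inequality constraints. These three papers have different hypotheses from [DFA+05], and do not give its region or its rate.

## 3 Local Convergence of Newton Type Iterations

**Lemma 3.1 (Residual and Value Estimate)** *Let $(\ell,J,G)$ be admissible on $D$.*

*(a) If $z,z+h\in D$, $J(z)h=-\nabla\ell(z)$ and $\|h\|\le d$, then $\|G(z+h)\nabla\ell(z+h)\|\le\delta\|h\|$.*

*(b) Let $G=J^{-1}$. Suppose that $D$ contains the closed ball of radius $r\le C$ around $z_0$, and that on this ball $J$ is continuous and $\nabla^2\ell$ is bounded by $B$. If $\|J(z_0)^{-1}\nabla\ell(z_0)\|\le(1-\delta)r$, then the ball contains a stationary point $\bar z$ of $\ell$, and*

$$|\ell(z_0)-\ell(\bar z)|\le\tfrac12Br^2 .$$

**Proof:** (a) We have

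$$\nabla\ell(z+h)=\int_0^1\big(\nabla^2\ell(z+th)-J(z)\big)h\,dt .$$

By (2), the product of $G(z+h)$ with the integrand has norm at most $(\kappa+\omega td)\|h\|$. This integrates to $\delta\|h\|$.

(b) Let $z_{i+1}=z_i+h_i$ with $h_i=-J(z_i)^{-1}\nabla\ell(z_i)$. Induction with (a) gives

$$\|h_i\|\le\delta^i(1-\delta)r\le d,\qquad\|z_{i+1}-z_0\|\le(1-\delta^{i+1})r .$$

Hence the $z_i$ converge to a point $\bar z$ of the ball, and $\nabla\ell(\bar z)=-\lim J(z_i)h_i=0$. Taylor's formula at $\bar z$ gives the last claim. ∎

## 4 Stepsize and Value Function after One Iteration

For $(x,w)\in\Xi$ we abbreviate $\varepsilon:=\|\Delta w(x,w)\|$ and $\varepsilon^+:=\|\Delta w(x^+,w^+)\|$.

**Lemma 4.1 (One Real-Time Iteration)** *Under Assumptions 1–5, every $(x,w)\in\Xi$ satisfies*

$$\varepsilon^+\le\theta\varepsilon+(1-\theta)\tfrac\rho2\sqrt{V(x)}, \tag{5}$$

$$V(x^+)\le\big(1-\tfrac mM\big)V(x)+\tfrac\mu2\varepsilon^2 . \tag{6}$$

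**Proof:** Put $R:=\nabla\mathcal L_x(w')$ and $r:=\delta\varepsilon/(1-\delta)$. Since $w\in D_C$ and $\varepsilon+r=\varepsilon/(1-\delta)\le C$, the ball of radius $r$ around $w'$ lies in $D_{2C}$. Lemma 3.1(a), with the three choices of $G$ on $D_{2C}$, gives

$$\|J(w')^{-1}R\|,\quad\|J(Sw')^{-1}SR\|,\quad\|\tilde J(\Pi w')^{-1}\Pi R\|\quad\le\quad\delta\varepsilon=(1-\delta)r . \tag{7}$$

We use these three bounds in turn.

*The current problem.* By the first bound, Lemma 3.1(b) applies to $\mathcal L_x$ at $w'$. The resulting stationary point is $w^*(x)$ by Assumption 2. Hence

$$\|w'-w^*(x)\|\le r,\qquad\mathcal L_x(w')\le V(x)+\tfrac12Br^2 . \tag{8}$$

*The shifted problem.* The shift moves each row of the gradient up by one stage. Since $\nabla L(0,0)=0$ and $f(0,0)=0$, the three new block rows are $(-\lambda'_{N+1},0,0)$. Thus

$$\nabla\mathcal L_{x^+}(Sw')=SR-E\lambda'_{N+1}.$$

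The second bound in (7) and (3) give $\varepsilon^+\le\theta\varepsilon+\eta\|x\|$. This implies (5), because $m\|x\|^2\le V(x)$.

*The shrunk problem.* We first locate $\Pi w'$. The point $y:=f(x,q_0^*(x))$ lies in $\tilde X$, because $(x,w^*(x))\in\Xi$. Both $\Pi w^*(x)$ and $\tilde w^*(y)$ are stationary for $\tilde{\mathcal L}_y$. Their primal parts agree, by the principle of optimality and the uniqueness in Assumption 1. As the gradient is affine in the multipliers, the whole segment between them is stationary, so Assumption 5 forces them to coincide. By (8), the ball of radius $r$ around $\Pi w'$ therefore lies in $\tilde D_{2C}$.

Since $(s_0',q_0')=(x,u)$, we have for all $v$

$$\mathcal L_x(w'+\Pi^Tv)=L(x,u)+\tilde{\mathcal L}_{x^+}(\Pi w'+v). \tag{9}$$

Differentiating in $v$ shows that $\tilde{\mathcal L}_{x^+}$ has gradient $\Pi R$ at $\Pi w'$, and Hessian bounded by $B$ on that ball. By the third bound in (7), Lemma 3.1(b) provides a stationary point $\bar z$ of $\tilde{\mathcal L}_{x^+}$. It is feasible for $\tilde P(x^+)$, and appending the stage $(0,0)$ makes it feasible for $P(x^+)$ at the same cost. With (9) and (8),

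$$V(x^+)\le\tilde{\mathcal L}_{x^+}(\bar z)\le\tilde{\mathcal L}_{x^+}(\Pi w')+\tfrac12Br^2\le V(x)-L(x,u)+Br^2 .$$

This gives (6), since $L(x,u)\ge\frac mMV(x)$ and $Br^2=\frac\mu2\varepsilon^2$. ∎

## 5 Nominal Stability of the Real-Time Iteration Scheme

### 5.1 Convergence towards the Origin

**Definition 5.1 (Constants of [DFA+05])** *Let*

$$k_\alpha:=\Big\lceil\log_\theta\frac{\rho\sqrt\alpha}{2d}\Big\rceil,\qquad k_1:=\Big\lceil\frac{6(M+m)}m\Big\rceil,\qquad k_2:=\Big\lceil\log_\theta\frac14\Big\rceil,$$

$$\Xi_{\rm attr}:=\{(x,w)\in\Xi\mid V(x)\le\alpha-k_\alpha\mu d^2\}.$$

By (4), $k_\alpha\ge0$.

**Theorem 5.1 (Nominal Stability)** *Suppose Assumptions 1–5 and (H), and let $(x^0,w^0)\in\Xi_{\rm attr}$. Then $(x^k,w^k)\in\Xi$ for all $k\ge0$. For all integers $p\ge0$ and $k\ge k_\alpha+p(k_1+k_2)$,*

$$V(x^k)\le\frac\alpha{4^p},\qquad\|x^k\|\le\frac1{2^p}\sqrt{\frac\alpha m},\qquad\|\Delta w(x^k,w^k)\|\le\frac{\rho\sqrt\alpha}{2^p}.$$

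**Proof:** *Contraction.* For $(x,w)\in\Xi$ let $W:=\max\{V(x),\varepsilon^2/\rho^2\}$, and define $W^+$ in the same way from $(x^+,w^+)$. By (4)–(6),

$$V(x^+)\le\Big(1-\frac m{2M}\Big)W,\qquad\frac{\varepsilon^+}\rho\le\Big(1-\frac{1-\theta}2\Big)\sqrt W .$$

Since $1-t\le e^{-t}$, it follows that

$$W^+\le e^{-c}\,W,\qquad c:=\min\Big\{\frac m{2M},\,1-\theta\Big\}. \tag{10}$$

*The iterates stay in $\Xi$.* Write $\varepsilon_k$ and $W_k$ for the values along the trajectory, and put $\bar\varepsilon:=\rho\sqrt\alpha/2\le d$. Suppose that the iterates $0,\dots,k$ lie in $\Xi$. Then (5) gives $\varepsilon_{j+1}\le\theta\varepsilon_j+(1-\theta)\bar\varepsilon$ for $j\le k$, so

$$\varepsilon_j\le\theta^jd+(1-\theta^j)\bar\varepsilon\le d,\qquad j\le k+1 . \tag{11}$$

- If $k<k_\alpha$, then (6) gives $V(x^{k+1})\le V(x^0)+(k+1)\mu d^2\le\alpha$.
- If $k\ge k_\alpha$, then $\theta^kd\le\bar\varepsilon$, so $\varepsilon_k\le\rho\sqrt\alpha$ by (11). Hence $W_k\le\alpha$, and (10) gives $V(x^{k+1})\le\alpha$.

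Together with (11) and (H), this shows that $(x^{k+1},w^{k+1})\in\Xi$.

*The rate.* We have just seen that $W_{k_\alpha}\le\alpha$. By (10), $W_k\le\alpha e^{-c(k-k_\alpha)}$ for $k\ge k_\alpha$. All three bounds therefore follow from $c(k_1+k_2)\ge\ln4$. To check this, note first that $k_1m/(2M)\ge3>\ln4$. Second, $k_1\ge\ln4$ and $\ln(1/\theta)\le(1-\theta)/\theta$ give

$$(1-\theta)(k_1+k_2)\ge(1-\theta)\ln4+\theta\ln4=\ln4 .\qquad∎$$

### 5.2 Discussion

Inequality (10) holds from the first iteration on. The value function may increase during the transient, but $W$ does not. The back-off in $\Xi_{\rm attr}$ serves only to keep the state in the set on which the assumptions are posed.

Since only (4) is used, the second bound on $\eta$ in Assumption 3 can be relaxed by a factor $\sqrt{32}$. Continuity of $V$ and compactness of $X_\alpha$ are not needed.

Condition (H) is applied only along the trajectory under consideration. There it is also necessary for the assertion $(x^k,w^k)\in\Xi$. The proof thus covers every trajectory for which the statement of [DFA+05, Theorem 6.3] is true.

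## 6 Summary and Conclusions

Under Assumptions 1–5 and the domain condition (H), we have recovered the region of attraction and the rate of [DFA+05]. One residual estimate, applied to the current, the shifted and the shrunk problem, gives two scalar inequalities. These make $\max\{V,\|\Delta w\|^2/\rho^2\}$ contract in every step, so that neither nested level sets nor an auxiliary linear system are required.

## References

[Boc87] H. G. Bock. *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen.* Bonner Mathematische Schriften 183, 1987.

[DBS+02] M. Diehl, H. G. Bock, J. P. Schlöder, R. Findeisen, Z. Nagy, and F. Allgöwer. Real-time optimization and nonlinear model predictive control of processes governed by differential-algebraic equations. *J. Proc. Contr.*, 12(4):577–585, 2002.

[DFA+05] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock, and J. P. Schlöder. Nominal stability of the real-time iteration scheme for nonlinear model predictive control. *IEE Proc. Control Theory Appl.*, 152(3):296–308, 2005. Our numbering and comments refer to the IMA preprint, University of Minnesota, 2003.

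[JMW96] Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica*, 32(8):1211–1215, 1996.

[LNK20] D. Liao-McPherson, M. Nicotra, and I. Kolmanovsky. Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica*, 117, 2020. arXiv:1903.02605.

[MRRS00] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert. Constrained model predictive control: Stability and optimality. *Automatica*, 36(6):789–814, 2000.

[ZTD19] A. Zanelli, Q. Tran-Dinh, and M. Diehl. Stability analysis of real-time methods for equality constrained NMPC. arXiv:1912.03140, 2019.

[ZTD21] A. Zanelli, Q. Tran-Dinh, and M. Diehl. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, 134, 2021. arXiv:2004.08578.

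## Appendix: The Domain Condition (H)

**Proposition A.1 (Connected Level Sets)** *Suppose Assumptions 1–5. If $X_\alpha$ is connected and $\|S\|\le1$, then (H) holds.*

**Proof:** The proof of Lemma 4.1 does not use (H). By (8),

$$\|w-w^*(x)\|\le\frac{\|\Delta w(x,w)\|}{1-\delta}\qquad\text{on }\Xi. \tag{12}$$

Applied to $(y,w^*(x))$ with $y\in X_\alpha$ near $x$, this shows that $w^*$ is continuous on $X_\alpha$. Also $w^*(0)=0$. Indeed, its primal part vanishes, $\nabla\mathcal L_0(0)=0$, and the multipliers are unique by Assumption 2 and the segment argument in Lemma 4.1.

Let $\varphi(x):=f(x,q_0^*(x))$. Lemma 4.1 at $(x,w^*(x))$ and (4) give

$$\varphi(x)\in X_\alpha,\qquad\|\Delta w(\varphi(x),Sw^*(x))\|\le(1-\theta)d .$$

The function $g(x):=\|Sw^*(x)-w^*(\varphi(x))\|$ is continuous on $X_\alpha$, and $g(0)=0$. If $g(x)\le C$, then $(\varphi(x),Sw^*(x))\in\Xi$, and (12) improves the bound to $g(x)\le(1-\theta)C<C$. By connectedness, the improved bound holds on all of $X_\alpha$. For $(x,w)\in\Xi$, (8) now gives

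$$\|Sw'-w^*(\varphi(x))\|\le\|w'-w^*(x)\|+g(x)\le\delta C+(1-\theta)C\le C .\qquad∎$$

**Example A.2 (Failure without (H))** Take $n_x=n_u=N=1$, $f(x,u)=u$, Euclidean norms, and the exact Hessian for $J$. On the five discs of radius $1/4$ around

$$(a,b)=(0,0),\ (1,0),\ (2,0),\ (2,1),\ (3,2),$$

set $L(x,u)=c_{ab}+100\big((x-a)^2+(u-b)^2\big)$, with $c_{ab}=0,1,3,1,1$ respectively. Extend $L$ smoothly so that $L\ge6+x^2/100$ outside the discs. Then we may take $m=1/100$.

Here $V(x)=\inf_u\,[L(x,u)+L(u,0)]$. The set $X:=\{V<6\}$ consists of four intervals around $a=0,1,2,3$. On them $V(x)=v_a+100(x-a)^2$, with $v_a=0,1,2,4$ respectively, and

$$w^*(x)=(200(x-a),\,x,\,b,\,0,\,b,\,0,\,0),\qquad b=\max\{a-1,0\}.$$

So Assumption 1 holds with $\alpha=5$.

Let $C\le1/100$. On each component of $D_{2C}$, and near its image under $S$, the Lagrangian is quadratic with one and the same invertible Hessian. Hence $w'=w^*(x)$ on $\Xi$, the left side of (3) vanishes, and $\tilde X=\{0,1,2\}$. The shrunk Lagrangian is likewise a nondegenerate quadratic on the ball of radius $2C$ around each $\tilde w^*(b)=(0,b,0,0)$. This gives the uniqueness statements in Assumptions 2 and 5.

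The Hessians are Lipschitz on bounded sets. All four triples are therefore admissible with $\kappa=0$, and $\omega>0$ and $B$ can be chosen independently of $C$. Take $\sigma=1/4$, and choose $\eta$ so that $\rho\sqrt\alpha=d$. As $C\to0$, the numbers $d,\delta,\mu,\eta$ tend to zero. For small $C$, Assumptions 1–5 thus hold, $k_\alpha=1$, and $(x^0,w^0):=(3,w^*(3))\in\Xi_{\rm attr}$.

The next iterate is $x^1=2$, $w^1=(0,2,0,0,0,0,0)$. This is a stationary point of $\mathcal L_2$ different from $w^*(2)=(0,2,1,0,1,0,0)$. So $w^1\notin D_{2C}$, for this $C$ and for any other that Assumption 2 permits. In particular, $(x^1,w^1)\notin\Xi$.
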